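# The Length of Proofs of Blame in Strategic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of blameworthiness with sacrifice has the same axioms as the plain logic of blameworthiness, except that each blame modality carries a degree. This paper determines what the degrees do to the length of proofs. For any fixed number $n\ge 2$ of agents, with all propositional tautologies as axioms, theorems with $\ell$ subformulae need $\Theta(\ell^{\lfloor n/2\rfloor+1})$ proof lines in the worst case. Without degrees, $O(\ell)$ lines always suffice. The lower bound holds in every sound Hilbert calculus for the same language whose rules mention a bounded number of modalities. When $n$ grows, it becomes exponential in $n$.

## 1 Introduction

On 14 June 2017, a fire at Grenfell Tower in London caused the deaths of 72 people. Within weeks, the press reported that a change of cladding during the refurbishment of the tower had saved about £293,000 [BBC, 2017]. Figures like this matter to us because a harm that was cheap to prevent is hard to excuse. When many parties are involved, an argument about blame must also combine the figures, and each figure may be in dispute. The argument then has to cover every combination of the competing estimates.

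Halpern and Kleiman-Weiner [2018] made the cost of prevention part of a formal definition of blameworthiness. Cao and Naumov [2019] gave a sound and complete logical system for the modality $\mathsf B^s_C\varphi$, which says that $\varphi$ is true and that coalition $C$ could have prevented it at a total cost of at most $s$. The number $s$ is called the degree. Their system combines the logic of resource-bounded coalitions [Alechina et al., 2011] with the degree-free logic of blameworthiness [Naumov and Tao, 2019]. Its axioms are those of Naumov and Tao with degrees attached, and one of its key lemmas is obtained by attaching degrees to an existing derivation.

This suggests that degrees are mere bookkeeping. We ask whether that is so: *how much longer can proofs become when blame has degrees?*

Let there be $n\ge2$ agents and let $r=\lfloor n/2\rfloor+1$. We show that a theorem with $\ell$ subformulae and $m$ different degrees has a proof with
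$$O(n\ell)+2^{O(n)}(1+m/n)^r$$
lines. Conversely, for each $m>n$, some theorem with $O(nm)$ subformulae and at most $m$ degrees requires $2^{-O(n)}(m/n)^r$ lines, although its degree-free version requires only $O(n)$. Thus, the worst case is quadratic for two or three agents, cubic for four or five, and so on. Without degrees, linearly many lines suffice for every fixed $n$.

The lower bound survives the addition of the substitution rule and of any sound rules with boundedly many modalities. The gap is not reflected in the usual complexity classes: with rational degrees or with none, validity is coNP-complete for fixed $n$ and $\Pi^p_3$-complete in general.

As in the original system, every propositional tautology is an axiom. Our upper bound counts lines, and individual lines may be exponentially long. The lower bound also applies to the number of symbols.

To our knowledge, the length of proofs has not been studied for logics of blameworthiness. Hrubeš [2007] proved exponential lower bounds on the number of lines for K, S4, and related logics by monotone interpolation. For logics of bounded depth and width, such as S5, Jeřábek [2009] showed that extended Frege proofs are equivalent to classical ones under a translation. Our lower bound has a different source, the addition of degrees, and it implies nothing about classical proof systems.

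The exponent $r$ is that of Erickson's [1999] lower bound for detecting $n+1$ numbers with zero sum by restricted linear decision trees. Ailon and Chazelle [2005] connected that bound to error-correcting codes, and our choice of degrees follows this idea. Lower bounds from balanced decompositions are also familiar in circuit complexity [Jerrum and Snir, 1982; de Colnet, 2020]. Our upper bound uses the meet-in-the-middle idea of Horowitz and Sahni [1974]. The main difficulty is that an axiom instance fixes the statements as well as the degrees. We overcome it by making one instance serve all combinations of statements at once.

Sections 2 and 3 recall the logic and develop tools for writing short proofs. Section 4 builds a finite canonical game. Sections 5 and 6 prove the upper and the lower bound. Section 7 treats computational complexity, and Section 8 concludes.

## 2 Syntax and Semantics

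The definitions of formulae, games, and satisfaction are those of Cao and Naumov [2019], for a finite set of agents $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. Coalitions are subsets of $\mathcal A$. Throughout,
$$r=\lfloor n/2\rfloor+1,\qquad h=\lceil n/2\rceil .$$
Note that $r+h=n+1$, $h\le r$, and $1\le h<n$. Constants in asymptotic notation are absolute unless $n$ is said to be fixed.

**Definition 1.** Formulae are given by the grammar
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf N\varphi\mid\mathsf B^s_C\varphi,$$
where $p$ ranges over an infinite set of variables, $C$ over coalitions, and $s$ over non-negative reals. The *size* of a formula is the number of its distinct subformulae.

The other Boolean connectives and constants are the usual abbreviations, and $\overline{\mathsf N}$ abbreviates $\neg\mathsf N\neg$.

**Definition 2.** A game $(\Delta,\|\cdot\|,d_0,\Omega,P,\pi)$ consists of

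1. a set of actions $\Delta$, each action $d$ having a real cost $\|d\|\ge0$,
2. an action $d_0\in\Delta$ of cost zero,
3. a set of outcomes $\Omega$ and a set of plays $P\subseteq\Delta^{\mathcal A}\times\Omega$,
4. a set $\pi(p)\subseteq P$ for each variable $p$.

The cost of a profile $\gamma\in\Delta^C$ is $\|\gamma\|=\sum_{a\in C}\|\gamma(a)\|$. A play $(\delta,\omega)$ *extends* $\gamma$ if $\delta$ agrees with $\gamma$ on $C$.

**Definition 3.** Variable $p$ is true at the plays in $\pi(p)$, and Boolean connectives have their usual meaning. At a given play,

1. $\mathsf N\varphi$ is true if $\varphi$ is true at all plays,
2. $\mathsf B^s_C\varphi$ is true if $\varphi$ is true and there is $\gamma\in\Delta^C$ with $\|\gamma\|\le s$ such that $\varphi$ is false at all plays extending $\gamma$.

A formula is *valid* if it is true at all plays of all games.

For example, let agent 1 be the builder of a house and agent 2 its owner. Each spends 0, 2, or 3 units on safety. Variable $p_1$ means that the walls are flammable, and $p_2$ means that there is no alarm. Figure 1 shows the outcomes. If nobody spends anything, then $\mathsf B^3_{\{1\}}p_1$, $\mathsf B^2_{\{2\}}p_2$, and $\mathsf B^5_{\{1,2\}}(p_1\vee p_2)$ are true.

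| | $\delta(2)=0$ | $\delta(2)\in\{2,3\}$ |
|---|---|---|
| $\delta(1)\in\{0,2\}$ | $p_1,p_2$ | $p_1$ |
| $\delta(1)=3$ | $p_2$ | none |

*Figure 1: The variables true at each play.*

We will often use the abbreviation
$$\mathsf V^s_C\varphi:=\mathsf N(\varphi\to\mathsf B^s_C\varphi),$$
read as "$C$ can veto $\varphi$ at cost $s$". It is true exactly when $\varphi$ is false at all plays extending some $\gamma\in\Delta^C$ with $\|\gamma\|\le s$. Indeed, if $\varphi$ is true at some play, this follows from Definition 3. Otherwise both conditions hold, the second because of action $d_0$.

## 3 Axioms

The axioms of Cao and Naumov's system are all propositional tautologies and the following formulae.

1. Truth: $\mathsf N\varphi\to\varphi$ and $\mathsf B^s_C\varphi\to\varphi$.
2. Distributivity: $\mathsf N(\varphi\to\psi)\to(\mathsf N\varphi\to\mathsf N\psi)$.
3. Negative Introspection: $\neg\mathsf N\varphi\to\mathsf N\neg\mathsf N\varphi$.
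4. None to Blame: $\neg\mathsf B^s_\varnothing\varphi$.
5. Monotonicity: $\mathsf B^s_C\varphi\to\mathsf B^t_D\varphi$, for $C\subseteq D$ and $s\le t$.
6. Joint Responsibility: $\overline{\mathsf N}\mathsf B^s_C\varphi\wedge\overline{\mathsf N}\mathsf B^t_D\psi\to(\varphi\vee\psi\to\mathsf B^{s+t}_{C\cup D}(\varphi\vee\psi))$, for disjoint $C$ and $D$.
7. Blame for Cause: $\mathsf N(\varphi\to\psi)\to(\mathsf B^s_C\psi\to(\varphi\to\mathsf B^s_C\varphi))$.
8. Fairness: $\mathsf B^s_C\varphi\to\mathsf N(\varphi\to\mathsf B^s_C\varphi)$.

A *proof* is a sequence of formulae, called *lines*. Each line is an axiom or follows from earlier lines by Modus Ponens or by Necessitation (from $\varphi$ infer $\mathsf N\varphi$). We use the soundness theorem of Cao and Naumov [2019]: every provable formula is valid.

The system of Naumov and Tao [2019] is the same with the degrees erased. Erasing degrees turns any proof into a proof in their system. Writing degree 0 on each blame modality does the converse.

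We use two facts without further mention. First, a propositional consequence of $k$ earlier lines takes at most $k+1$ more lines. Second, $\mathsf N$ is an S5 modality, so each substitution instance of a fixed S5 validity takes $O(1)$ lines.

**Lemma 1.** *Each of the following has a proof with $O(1)$ lines:*

1. $\mathsf B^s_C\varphi\leftrightarrow(\varphi\wedge\mathsf V^s_C\varphi)$,
2. $\mathsf V^s_\varnothing\varphi\leftrightarrow\mathsf N\neg\varphi$,
3. $\mathsf V^s_C\varphi\to\mathsf V^t_D\varphi$, *for $C\subseteq D$ and $s\le t$,*
4. $\mathsf N(\varphi\to\psi)\wedge\mathsf V^s_C\psi\to\mathsf V^s_C\varphi$,
5. $\mathsf V^s_C\varphi\wedge\mathsf V^t_D\psi\to\mathsf V^{s+t}_{C\cup D}(\varphi\vee\psi)$, *for disjoint $C$ and $D$.*

*Proof.* We obtain each item from boundedly many axioms by a fixed S5 derivation, treating $\varphi$, $\psi$, and the $\mathsf B$-formulae as variables. By the completeness of S5, we may argue in a set of worlds at each of which these axioms hold.

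Item 1 follows from Truth and Fairness, item 2 from None to Blame, and item 3 from Monotonicity. For item 4, any world satisfying $\varphi$ satisfies $\psi$, hence $\mathsf B^s_C\psi$, hence $\mathsf B^s_C\varphi$ by Blame for Cause.

For item 5, if $\mathsf N\neg\varphi$ holds, then so does $\mathsf N(\varphi\vee\psi\to\psi)$, and items 3 and 4 apply. The case $\mathsf N\neg\psi$ is symmetric. Otherwise, $\overline{\mathsf N}\mathsf B^s_C\varphi$ and $\overline{\mathsf N}\mathsf B^t_D\psi$ hold at every world, and Joint Responsibility applies. ⊠

Call a formula $\rho$ *rigid* in a proof if the proof contains the line $\mathsf N\rho\vee\mathsf N\neg\rho$. The next lemma lists standard S5 inferences.

**Lemma 2.** *Each of the following takes $O(1)$ additional lines:*

1. *making a formula of the form $\mathsf N\chi$ rigid,*
2. *making $\neg\rho$ and $\rho\to\rho'$ rigid, if $\rho$ and $\rho'$ are rigid,*
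3. *passing from $\rho\to\chi$ to $\rho\to\mathsf N\chi$, if $\rho$ is rigid.* ⊠

The following lemma records, in rigid formulae, the values of arbitrary formulae at one play where $\chi$ fails. It is the usual bit-by-bit search for a witness, carried out inside S5.

**Lemma 3.** *For any formulae $\chi,\eta_1,\dots,\eta_k$, where $k\ge1$, there are formulae $\eta_1^*,\dots,\eta_k^*$ and a proof with $O(k)$ lines that makes them rigid and derives*
$$\mathsf N\Big(\bigwedge_{i}(\eta_i\leftrightarrow\eta_i^*)\to\chi\Big)\to\mathsf N\chi .$$

*Proof.* Let $\chi_0=\neg\chi$ and, recursively,
$$\eta_i^*=\overline{\mathsf N}(\chi_{i-1}\wedge\eta_i),\qquad \chi_i=\chi_{i-1}\wedge(\eta_i\leftrightarrow\eta^*_i).$$
Lemma 2 makes each $\eta_i^*$ rigid in $O(1)$ lines. The formula
$$\overline{\mathsf N}p\to\overline{\mathsf N}\big(p\wedge(p'\leftrightarrow\overline{\mathsf N}(p\wedge p'))\big)$$
is valid in S5. Indeed, a world satisfying $p\wedge p'$ is a witness if there is one, and otherwise any world satisfying $p$ is a witness. Thus, each implication $\overline{\mathsf N}\chi_{i-1}\to\overline{\mathsf N}\chi_i$ takes $O(1)$ lines, and $\overline{\mathsf N}\neg\chi\to\overline{\mathsf N}\chi_k$ takes $O(k)$. Finally, $\neg\chi_k$ is tautologically equivalent to $\bigwedge_i(\eta_i\leftrightarrow\eta_i^*)\to\chi$, so contraposition gives the result. ⊠

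For a modality-free formula $F(\vec x,\vec p)$ and a tuple of formulae $\vec\rho$, let $\forall\vec p\,F(\vec\rho,\vec p)$ denote the conjunction of $F(\vec\rho,\vec b)$ over all tuples $\vec b$ of constants $\top$ and $\bot$. The constants replace $\vec p$ in $F$ only, not inside $\vec\rho$.

**Lemma 4.** *Let $F(\vec x,\vec p)$ be a modality-free formula with at most $k$ subformulae and at most $k$ listed variables. If the formulae $\vec\rho$ are rigid, then $O(k)$ additional lines suffice to derive*
$$\forall\vec p\,F(\vec\rho,\vec p)\to\mathsf NF(\vec\rho,\vec p).$$

*Proof.* Apply Lemma 3 to $\chi=F(\vec\rho,\vec p)$ and the variables $\vec p$. Let $E=\bigwedge_i(p_i\leftrightarrow p_i^*)$ and $\chi^*=F(\vec\rho,\vec p^{\,*})$. Lemma 2 makes $\chi^*$ rigid in $O(k)$ lines. Since $\chi^*\to(E\to\chi)$ is a tautology, Lemma 2 gives $\chi^*\to\mathsf N(E\to\chi)$. Hence, $\chi^*\to\mathsf N\chi$ by Lemma 3. It remains to note that $\forall\vec p\,F(\vec\rho,\vec p)\to\chi^*$ is a tautology. ⊠

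## 4 Canonical Game

In this section we extract a combinatorial consequence of validity, which is used in both bounds. Fix a formula $\varphi$ of size $\ell$ with variables $\vec p$.

**Definition 4.** The *tasks* of $\varphi$ are the following triples $(C_i,s_i,\psi_i)$, indexed by $i\in I$:

1. task 0, which is $(\varnothing,0,\bot)$,
2. a task $(C,s,\psi)$ for each subformula $\mathsf B^s_C\psi$,
3. a task $(\varnothing,0,\neg\psi)$ for each subformula $\mathsf N\psi$.

Take a fresh variable $y_i$ for each task. Informally, it stands for $G_i:=\mathsf V^{s_i}_{C_i}\psi_i$.

**Definition 5.** Translation $\flat$ fixes variables and commutes with Boolean connectives. On a modal subformula with task $i$, it is given by
$$(\mathsf B^s_C\psi)^\flat=\psi^\flat\wedge y_i,\qquad(\mathsf N\psi)^\flat=y_i.$$
Let $f_i=\psi_i^\flat$ and
$$\mathrm{Adm}(\vec y,\vec p)=y_0\wedge\bigwedge_{i:\,C_i=\varnothing}(y_i\to\neg f_i).$$

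These modality-free formulae have $O(\ell)$ subformulae altogether. Below, $g$ denotes a truth assignment to $\vec y$ and $v$ a truth assignment to $\vec p$. We call $v$ *admissible* for $g$ if $\mathrm{Adm}(g,v)=1$.

**Definition 6.** A *defect* of $g$ is a tuple $(i_0,i_1,\dots,i_n)$ of tasks such that

1. $g_{i_0}=0$ and $g_{i_1}=\dots=g_{i_n}=1$,
2. $C_{i_1},\dots,C_{i_n}$ are pairwise disjoint subsets of $C_{i_0}$ and $s_{i_1}+\dots+s_{i_n}\le s_{i_0}$,
3. $f_{i_0}\to f_{i_1}\vee\dots\vee f_{i_n}$ is true under $(g,v)$ for every $v$ admissible for $g$.

Informally, a defect shows that $g$ denies a coalition a veto that its parts could achieve together. The game in the next proof is a finite version of Cao and Naumov's canonical game.

**Lemma 5.** *If $g$ has no defect and $\varphi^\flat(g,v)=0$ for some $v$ admissible for $g$, then $\varphi$ is not valid.*

*Proof.* Note that $g_0=1$. Let $\Omega$ be the set of assignments admissible for $g$. The actions are $d_0$ and the tasks $i$ such that $g_i=1$ and $C_i\neq\varnothing$. Action $i$ costs $s_i/|C_i|$. A complete profile *activates* such an action $i$ if all members of $C_i$ choose it. A pair $(\delta,v)\in\Delta^{\mathcal A}\times\Omega$ is a play if $f_i(g,v)=0$ for each $i$ activated by $\delta$. Variables are evaluated by $v$. Each $v\in\Omega$ forms a play with the constant profile $d_0$.

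**Claim 1.** *For any task $j$, we have $g_j=1$ if and only if there is $\gamma\in\Delta^{C_j}$ with $\|\gamma\|\le s_j$ such that $f_j(g,v)=0$ for all plays $(\delta,v)$ extending $\gamma$.*

*Proof of Claim.* Let $g_j=1$. If $C_j\ne\varnothing$, let all members of $C_j$ choose $j$. If $C_j=\varnothing$, the empty profile works by admissibility.

Let $g_j=0$ and consider any $\gamma\in\Delta^{C_j}$ with $\|\gamma\|\le s_j$. Extend it by $d_0$ to a complete profile $\delta$. The coalitions of the tasks activated by $\delta$ are nonempty disjoint subsets of $C_j$, so there are at most $n$ such tasks. Their degrees add up to at most $\|\gamma\|$. List them as $i_1,\dots,i_n$, padding the list with task 0. The tuple $(j,i_1,\dots,i_n)$ meets conditions 1 and 2 of Definition 6, so it violates condition 3. Hence, some $v\in\Omega$ makes $f_j$ true and all $f_{i_a}$ false. Then $(\delta,v)$ is a play extending $\gamma$ with $f_j(g,v)=1$. ⊠

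By induction on a subformula $\psi$ of $\varphi$, it is true at a play $(\delta,v)$ if and only if $\psi^\flat(g,v)=1$. The two modal cases are Claim 1 for the tasks $(C,s,\psi)$ and $(\varnothing,0,\neg\psi)$. Therefore, $\varphi$ is false at some play. ⊠

## 5 Upper Bound

By Lemma 5, a valid formula can be proved by ruling out defects. There may be on the order of $\ell^{n+1}$ candidate tuples, too many to treat separately. Instead, we let rigid formulae select a defect and give one derivation for whichever defect is selected. Only coalitions and degrees need to be enumerated. The next lemma limits the degrees by adding the first $r$ of them and subtracting the rest from the target.

**Lemma 6.** *Let $T$ be a set of at most $m+1$ non-negative reals that contains 0. There is a set $Q$ of at most $2^{O(n)}(1+m/n)^r$ pairs of non-negative reals with the following property. If $t_1,\dots,t_n,s\in T$ and $t_1+\dots+t_n\le s$, then*
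$$(t_1+\dots+t_{a-1},\;t_a)\in Q\quad\text{for }2\le a\le r,$$
$$(s-t_a-\dots-t_n,\;t_a)\in Q\quad\text{for }r<a\le n.$$

*Proof.* Let $S_k$ be the set of sums of $k$ elements of $T$, with repetitions allowed. It includes shorter sums because $0\in T$. Let $Q$ consist of

- all pairs $(u,t)$ with $u\in S_{r-1}$ and $t\in T$,
- all non-negative pairs $(s-t-u,t)$ with $u\in S_{r-2}$ and $s,t\in T$.

The required property holds because $a>r$ implies $n-a\le h-2\le r-2$.

Let $d=m+1+r$. Counting multisets gives $|S_k|\le d^k/k!$ for $k\le r$. Since $r!\ge(r/3)^r$ and $d/r\le2(1+m/n)$,
$$|Q|\le\frac{d^r}{(r-1)!}+\frac{d^r}{(r-2)!}\le 2r^2\,6^r(1+m/n)^r.\qquad⊠$$

**Theorem 1.** *Every valid formula of size $\ell$ with at most $m$ different degrees has a proof with $O(n\ell)+2^{O(n)}(1+m/n)^r$ lines.*

*Proof.* Let $\varphi$ be such a formula. We use the notation of Section 4. Fix one defect for each assignment $g$ that has a defect. For $0\le a\le n$ and $i\in I$, let $c_{a,i}(\vec y)$ be a modality-free formula that is true under $g$ exactly when $g$ has a defect and the fixed one has $i_a=i$. The size of $c_{a,i}$ does not matter.

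Apply Lemma 3 to $\varphi$ and the formulae $c_{a,i}(\vec G)$. In $O(n\ell)$ lines, we obtain rigid formulae $X_{a,i}$. By Necessitation, Lemma 3, and the Truth axiom, it now suffices to derive
$$\bigwedge_{a,i}\big(c_{a,i}(\vec G)\leftrightarrow X_{a,i}\big)\to\varphi. \tag{1}$$

**Step I: Translation.** Write $\hat\psi$ for $\psi^\flat(\vec G,\vec p)$. By induction, using items 1 and 2 of Lemma 1, derive $\psi\leftrightarrow\hat\psi$ for all subformulae $\psi$ of $\varphi$ and for all formulae $\psi_i$. Each takes $O(1)$ lines. Item 2 also gives $G_0$ and, when $C_i=\varnothing$, the formula $G_i\to\neg\hat\psi_i$. Thus, in $O(\ell)$ lines we get
$$\varphi\leftrightarrow\hat\varphi\qquad\text{and}\qquad\mathrm{Adm}(\vec G,\vec p). \tag{2}$$
Also make each $G_i$ rigid by Lemma 2.

**Step II: Selection.** For $1\le a\le n$, define
$$\theta_0=\bigvee_i(X_{0,i}\wedge\hat\psi_i),\qquad\theta_a=\bigwedge_i(X_{a,i}\to\hat\psi_i).$$
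Let $\Theta_1=\theta_1$ and $\Theta_a=\Theta_{a-1}\vee\theta_a$ for $a\ge 2$. Consider the modality-free formula
$$F(\vec y,\vec x,\vec p)\;=\;\mathrm{Adm}\to\Big(\bigvee_i(x_{0,i}\wedge f_i)\to\bigvee_{a=1}^n\bigwedge_i(x_{a,i}\to f_i)\Big).$$
It has size $O(n\ell)$, and $F(\vec G,\vec X,\vec p)$ is $\mathrm{Adm}(\vec G,\vec p)\to(\theta_0\to\Theta_n)$. By Lemma 4 and Necessitation applied to (2), in $O(n\ell)$ lines we get
$$\forall\vec p\,F(\vec G,\vec X,\vec p)\to\mathsf N(\theta_0\to\Theta_n). \tag{3}$$

For $a\ge1$, formulae $X_{a,i}\to(\theta_a\to\psi_i)$ and $X_{0,i}\to(\psi_i\to\theta_0)$ follow propositionally from $\psi_i\leftrightarrow\hat\psi_i$. Their antecedents are rigid, so Lemma 2 puts $\mathsf N$ in front of their consequents. By item 4 of Lemma 1, for $1\le a\le n$ and $i\in I$ we derive, in $O(1)$ lines each,
$$X_{a,i}\wedge G_i\to\mathsf V^{s_i}_{C_i}\theta_a, \tag{4}$$
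$$X_{0,i}\wedge\mathsf N(\theta_0\to\Theta_n)\wedge\mathsf V^{s_i}_{C_i}\Theta_n\to G_i. \tag{5}$$

**Step III: Addition.** Let $T=\{s_i\mid i\in I\}$ and take $Q$ from Lemma 6. Let $U$ consist of the elements of $T$ and the numbers $u$ and $u+t$ for all $(u,t)\in Q$. For all $2\le a\le n$, all disjoint $C$ and $D$, and all $(u,t)\in Q$, derive
$$\mathsf V^u_C\Theta_{a-1}\wedge\mathsf V^t_D\theta_a\to\mathsf V^{u+t}_{C\cup D}\Theta_a. \tag{6}$$
For all $1\le a\le n$, all $C\subseteq D$, and all $u\le u'$ that are equal or consecutive elements of $U$, derive
$$\mathsf V^u_C\Theta_a\to\mathsf V^{u'}_D\Theta_a. \tag{7}$$
By Lemma 1, this step takes $O(n3^n(|Q|+|T|))$ lines.

The number of lines so far is within the stated bound. Hence, the following claim finishes the proof.

**Claim 2.** *Formula (1) is a propositional consequence of lines (2)–(7).*

*Proof of Claim.* Suppose that a Boolean valuation, treating modal formulae as atoms, makes (2)–(7) true and (1) false. Let $g$ and $v$ be the values of $\vec G$ and $\vec p$. By (2), $v$ is admissible for $g$ and $\varphi^\flat(g,v)=0$. Since $\varphi$ is valid, $g$ has a defect by Lemma 5. Let $(i_0,\dots,i_n)$ be the fixed one. By the antecedent of (1), formula $X_{a,i}$ is true exactly when $i=i_a$.

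Condition 3 of Definition 6 now says that the antecedent of (3) is true. Thus, $\mathsf N(\theta_0\to\Theta_n)$ is true. Write $t_a=s_{i_a}$, $s=s_{i_0}$, and $E_a=C_{i_1}\cup\dots\cup C_{i_a}$. By (4), formula $\mathsf V^{t_a}_{C_{i_a}}\theta_a$ is true for each $a\ge1$.

By Lemma 6 and lines (6) for $a=2,\dots,r$, formula $\mathsf V^{t_1+\dots+t_r}_{E_r}\Theta_r$ is true. Both sides of the inequality
$$t_1+\dots+t_r\le s-\sum_{a>r}t_a$$
belong to $U$, so a chain of lines (7) raises the degree from the left side to the right side. Lines (6) for $a=r+1,\dots,n$ then give $\mathsf V^s_{E_n}\Theta_n$, and (7) gives $\mathsf V^s_{C_{i_0}}\Theta_n$. By (5), formula $G_{i_0}$ is true. This contradicts $g_{i_0}=0$. ⊠

This completes the proof of the theorem. ⊠

## 6 Lower Bound

We prove the lower bound for a wide class of systems, so that it does not depend on the choice of axioms.

**Definition 7.** The *formula of a rule* $\alpha_1,\dots,\alpha_k/\beta$, where $k\ge0$, is $\mathsf N\alpha_1\wedge\dots\wedge\mathsf N\alpha_k\to\beta$. A *calculus of width $w$* is any set of rules, possibly infinite, such that the formula of each rule is valid and contains at most $w$ different modalities $\mathsf B^s_C$. Each line of a proof in the calculus either follows from earlier lines by a substitution instance of a rule or is a substitution instance of an earlier line.

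Substitutions replace variables by arbitrary formulae, so a line may contain any number of modalities. A proof in the sense of Section 3 is a proof in a calculus of width 3, which has one rule for each choice of coalitions and degrees in an axiom.

We start with a family of slightly incorrect interpretations of the language. Let $t=(t_1,\dots,t_n)$ be a vector of non-negative reals and write $t(Y)=\sum_{a\in Y}t_a$. Informally, each agent $a$ has one harm that she alone can prevent, at cost $t_a$. The error is that a large coalition fails to prevent all of its harms when its budget is exactly sufficient.

**Definition 8.** For $C,Y\subseteq\mathcal A$, a triple $(C,s,Y)$ is *$t$-allowed* if $Y\subseteq C$ and $t(Y)\le s$, except when
$$Y=C,\qquad s=t(C),\qquad\text{and}\qquad|C|>h.$$
Given a set $[\![p]\!]\subseteq\mathcal A$ for each variable $p$, define $[\![\psi]\!]\subseteq\mathcal A$ as follows:

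1. Boolean connectives are interpreted by set operations,
2. $[\![\mathsf N\psi]\!]$ is $\mathcal A$ if $[\![\psi]\!]=\mathcal A$, and is empty otherwise,
3. $[\![\mathsf B^s_C\psi]\!]$ is $[\![\psi]\!]$ if $(C,s,[\![\psi]\!])$ is $t$-allowed, and is empty otherwise.

Vector $t$ *refutes* $\psi$ if $[\![\psi]\!]\ne\mathcal A$ for some choice of the sets $[\![p]\!]$.

**Definition 9.** A set of modalities $\{\mathsf B^{u_1}_{D_1},\dots,\mathsf B^{u_k}_{D_k}\}$ *fits* $t$ if the coalitions $D_j$ are pairwise disjoint, $|D_j|\le h$ and $u_j=t(D_j)$ for each $j$, and $|D_1\cup\dots\cup D_k|>h$.

**Lemma 7.** *If $t$ refutes a valid formula $\varphi$, then some set of modalities occurring in $\varphi$ fits $t$.*

*Proof.* Choose the sets $[\![p]\!]$ so that $[\![\varphi]\!]\neq\mathcal A$. For each task $i$ of $\varphi$, let $g_i=1$ exactly when $(C_i,s_i,[\![\psi_i]\!])$ is $t$-allowed. For $b\in\mathcal A$, let $v^b$ make $p$ true exactly when $b\in[\![p]\!]$.

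A triple $(\varnothing,s,Y)$ is $t$-allowed exactly when $Y=\varnothing$. Using this, induction on subformulae shows that $b\in[\![\psi]\!]$ if and only if $\psi^\flat(g,v^b)=1$. It also follows that each $v^b$ is admissible for $g$. By Lemma 5, $g$ has a defect $(i_0,\dots,i_n)$.

Write $(D_a,u_a,Y_a)$ for $(C_{i_a},s_{i_a},[\![\psi_{i_a}]\!])$. These triples are $t$-allowed for $a\ge1$. Hence, by Definition 6,
$$Y_0\subseteq\bigcup_{a\ge1}Y_a\subseteq\bigcup_{a\ge1}D_a\subseteq D_0,\qquad t(Y_0)\le\sum_{a\ge1}t(Y_a)\le\sum_{a\ge1}u_a\le u_0 .$$
The triple $(D_0,u_0,Y_0)$ is not $t$-allowed. Thus, $Y_0=D_0$, $u_0=t(D_0)$, and $|D_0|>h$. So all displayed inclusions and inequalities are equalities. Because $D_1,\dots,D_n$ are disjoint, this gives $Y_a=D_a$ and $u_a=t(D_a)$ for each $a\ge1$. These triples are $t$-allowed, so $|D_a|\le h$.

Finally, each task with a nonempty coalition comes from a modality in $\varphi$. The modalities $\mathsf B^{u_a}_{D_a}$ with $a\ge1$ and $D_a\ne\varnothing$ form the required set. ⊠

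Next, we find many vectors that use few numbers and no two of which are fitted by the same set. For the builder and the owner, the $q^2$ vectors in $\{1,\dots,q\}^2$ will do, since their entries and totals all lie in $\{1,\dots,2q\}$. In general, we use a random coding argument.

**Lemma 8.** *Let $q\ge1$ be an integer and $M=2^{n+1}q^h$. There are sets $T_0,\dots,T_n\subseteq\{0,\dots,(n+1)M\}$, each with at most $q$ elements, and a set $Z\subseteq T_1\times\dots\times T_n$ such that*

1. *$t(\mathcal A)\in T_0$ for each $t\in Z$,*
2. *no set of modalities fits two different vectors of $Z$,*
3. $|Z|\ge q^r/\big((n+1)2^{n+2}\big)$.

*Proof.* For $0\le a\le n$ and $1\le j\le q$, choose $e_a(j)\in\{1,\dots,M\}$ uniformly and independently. For a word $x=(x_0,\dots,x_n)\in\{1,\dots,q\}^{n+1}$, let $H(x)=\sum_{a=0}^ne_a(x_a)$. Call $x$ *isolated* if $H(x')\ne H(x)$ for every word $x'\neq x$ that differs from $x$ in at most $h$ positions.

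There are at most $\binom{n+1}{h}q^h\le M/2$ such words $x'$. For each of them, $H(x')=H(x)$ has probability at most $1/M$. Thus, $x$ is isolated with probability at least $1/2$. Fix the numbers $e_a(j)$ so that at least $q^{n+1}/2$ words are isolated. Function $H$ takes at most $(n+1)M$ values. Hence, it takes a single value $K$ on a set $W$ of isolated words with
$$|W|\ge\frac{q^{n+1}}{2(n+1)M}=\frac{q^r}{(n+1)2^{n+2}}.$$

For $a\ge1$, let $T_a$ be the range of $e_a$. Let $T_0$ consist of the non-negative numbers of the form $K-e_0(j)$. Let $Z$ consist of the vectors $t^x=(e_1(x_1),\dots,e_n(x_n))$ for $x\in W$. Item 1 holds because $t^x(\mathcal A)=K-e_0(x_0)$.

Suppose that one set of modalities, with coalitions $D_1,\dots,D_k$, fits both $t^x$ and $t^{x'}$, where $x,x'\in W$. Let $D_0$ be the complement of their union in $\{0,\dots,n\}$. Then $|D_0|\le n-h\le h$. We have
$$\sum_{a\in D_j}e_a(x_a)=\sum_{a\in D_j}e_a(x'_a)$$
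for $j\ge1$ by Definition 9, and therefore also for $j=0$, because $H(x)=H(x')$. Thus, replacing the letters of $x$ in any one block $D_j$ by those of $x'$ preserves $H$ and changes at most $h$ positions. Since $x$ is isolated, the two words agree on each block. Hence, $x=x'$.

This proves item 2. It also shows that $x\mapsto t^x$ is injective, because every vector $t$ is fitted by $\{\mathsf B^{t_a}_{\{a\}}\mid a\in\mathcal A\}$. Item 3 follows. ⊠

We now define the hard formula. Let $z_0,\dots,z_n$ be tuples of variables, each long enough to hold $(n+1)M$ in binary. With $\lambda=\lceil\log_2(q+1)\rceil$, each tuple has length $O(n\lambda)$. Let $[z_a=u]$ be the conjunction of literals saying that $z_a$ holds the number $u$.

Let $\mathrm{Sum}$ describe a standard addition circuit, with one auxiliary variable per gate. An assignment to $z_0,\dots,z_n$ extends to one satisfying $\mathrm{Sum}$ exactly when $z_1+\dots+z_n=z_0$. This formula has $O(n^2\lambda)$ symbols.

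**Definition 10.** For the sets $T_a$ of Lemma 8, formula $\sigma_{n,q}$ is
$$\mathrm{Sum}\wedge\bigwedge_{a=1}^n\bigvee_{u\in T_a}\big([z_a=u]\wedge\mathsf V^u_{\{a\}}p_a\big)\;\to\;\bigwedge_{s\in T_0}\big([z_0=s]\to\mathsf V^s_{\mathcal A}(p_1\vee\dots\vee p_n)\big).$$

Informally, whichever of the listed estimates is correct for each agent, the group could have prevented all harms at the total cost.

The formula has at most $(n+1)q$ degrees. With degrees written in binary, it has $O(n^2q\lambda)$ symbols, counting each variable and each agent as one symbol.

To bound its size, bracket each $[z_a=u]$ as a conjunction of $O(n)$ fixed blocks, each a left-bracketed conjunction of at most $\lambda$ literals. Each block of each tuple contributes $O(2^\lambda)=O(q)$ distinct subformulae over all values $u$. Each formula $[z_a=u]$ adds $O(n)$ more. Thus, $\sigma_{n,q}$ has size $O(n^2q)$.

**Theorem 2.** *For all $n\ge2$ and $q\ge1$, formula $\sigma_{n,q}$ is provable, and its degree-free version has a proof with $O(n)$ lines. Every proof of $\sigma_{n,q}$ in a calculus of width $w$ has at least*
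$$\frac{q^{\,r}}{(n+1)\,2^{\,n+w+2}}$$
*lines.*

*Proof.* For any $t_1,\dots,t_n$, applying item 5 of Lemma 1 a total of $n-1$ times gives
$$\bigwedge_a\mathsf V^{t_a}_{\{a\}}p_a\to\mathsf V^{t_1+\dots+t_n}_{\mathcal A}(p_1\vee\dots\vee p_n).$$
Formula $\sigma_{n,q}$ follows propositionally from finitely many such implications. When degrees are erased, they all become the same formula, so $O(n)$ lines suffice.

Each $t\in Z$ refutes $\sigma_{n,q}$. To see this, let $[\![p_a]\!]=\{a\}$. Interpret the other variables by $\mathcal A$ or $\varnothing$ so that $z_a$ holds $t_a$, tuple $z_0$ holds $s=t(\mathcal A)\in T_0$, and $\mathrm{Sum}$ is true. Each triple $(\{a\},t_a,\{a\})$ is $t$-allowed because $h\ge1$. The triple $(\mathcal A,s,\mathcal A)$ is not, because $n>h$. Hence, the antecedent of $\sigma_{n,q}$ has value $\mathcal A$ and its consequent has value $\varnothing$.

Consider any proof of $\sigma_{n,q}$ in a calculus of width $w$. If $t$ does not refute a formula, then it refutes no substitution instance of it, since a substitution only changes the sets assigned to the variables. If, in addition, this is the formula of a rule, then each instance of the rule leads from premises of value $\mathcal A$ to a conclusion of value $\mathcal A$. By induction, a vector that refutes the formula of no rule used in the proof refutes no line of the proof.

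Thus, each $t\in Z$ refutes the formula of some rule used in the proof. That formula is valid and contains at most $2^w$ sets of modalities. By Lemma 7 and item 2 of Lemma 8, at most $2^w$ vectors of $Z$ refute it. Therefore, the proof uses at least $|Z|/2^w$ different rules. Item 3 of Lemma 8 gives the bound. ⊠

We can now state the main result.

**Theorem 3.** *Let $n\ge2$ and consider the proofs of Section 3.*

1. *For fixed $n$, the maximum, over all theorems of size at most $\ell$, of the number of lines in a shortest proof is $\Theta(\ell^{\lfloor n/2\rfloor+1})$. In the degree-free system, it is $O(\ell)$.*
2. *For each $m>n$, some theorem of size $O(nm)$ with at most $m$ degrees needs at least $2^{-O(n)}(m/n)^r$ lines. For all theorems within these bounds, $2^{O(n)}(m/n)^r$ lines suffice.*
3. *Some theorem with $O(n^2)$ symbols, with degrees written in binary, needs at least $2^{n-3}/(n+1)$ lines, while its degree-free version has a proof with $O(n)$ lines.*

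*Proof.* The upper bounds in items 1 and 2 follow from soundness and Theorem 1. For item 1, use $m\le\ell$. For the degree-free system, write degree 0 on every blame modality, use $m=1$, and erase the degrees from the resulting proof. For item 2, note that $n^2m=n^3(m/n)\le2^{O(n)}(m/n)^r$.

The remaining statements follow from Theorem 2 with $w=3$. For item 1, take $q$ proportional to $\ell$. For item 2, take $q=\lfloor m/(n+1)\rfloor\ge m/(3n)$. For item 3, take $q=16$, so that $q^r\ge2^{2n+2}$. ⊠

The formulae $\sigma_{n,q}$ are hard because they state the exact total. The rounding technique of Ibarra and Kim [1975] shows that a slightly overstated total is easy to prove.

**Theorem 4.** *Let $0<\varepsilon\le1$. If each $\mathsf V^s_{\mathcal A}$ in $\sigma_{n,q}$ is replaced by $\mathsf V^{(1+\varepsilon)s}_{\mathcal A}$, then the resulting formula has a proof with $O(n^3q/\varepsilon^2)$ lines.*

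*Proof.* For $s\in T_0$, let $R_s$ be the set of integer multiples of $\varepsilon s/n$ in $[0,(1+\varepsilon)s]$. It has $O(n/\varepsilon)$ elements. If $t_1+\dots+t_n=s$ and each $t_a$ is rounded up to $R_s$, then all partial sums of the rounded numbers belong to $R_s$. Hence, the formula follows propositionally from these instances of Lemma 1:

- item 3 for $\{a\}$ and $p_a$, for each agent $a$ and all consecutive degrees in $T_a\cup\bigcup_sR_s$;
- item 5 for coalitions $\{1,\dots,a-1\}$ and $\{a\}$ and statements $p_1\vee\dots\vee p_{a-1}$ and $p_a$, for each $a\ge2$, each $s$, and all pairs of degrees in $R_s$;
- item 3 for $\mathcal A$ and $p_1\vee\dots\vee p_n$, raising each degree in each $R_s$ to $(1+\varepsilon)s$.

There are $O(n^3q/\varepsilon^2)$ such instances. ⊠

## 7 Complexity

In this section, degrees are rational numbers written in binary. We use the $\Sigma^p_3$-completeness of deciding quantified Boolean formulae with prefix $\exists\forall\exists$ [Stockmeyer, 1976].

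**Theorem 5.** *Validity is coNP-complete for each fixed $n\ge2$. It is $\Pi^p_3$-complete if the list of agents is part of the input. Both statements remain true if all degrees are 0, and hence hold for provability in the degree-free system.*

*Proof.* We first prove the converse of Lemma 5. Suppose that $\varphi$ is false at a play of some game. Let $g$ list the truth values of the formulae $G_i$, which are the same at all plays. The derivations in Step I of Theorem 1 do not assume that $\varphi$ is valid. By their soundness, each play gives an admissible assignment $v$, and translation $\flat$ computes the truth values at that play. If $g$ had a defect, then items 3, 4, and 5 of Lemma 1 would make $G_{i_0}$ true, contrary to $g_{i_0}=0$.

Thus, $\varphi$ is not valid if and only if there are $g$ and an admissible $v$ such that

- $\varphi^\flat(g,v)=0$, and
- for every tuple meeting conditions 1 and 2 of Definition 6, some admissible assignment violates condition 3.

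This is a $\Sigma^p_3$ condition. For fixed $n$, there are polynomially many tuples, so it is an NP condition. Hardness for coNP is inherited from propositional logic.

Finally, consider a quantified Boolean formula $\exists\vec x\,\forall y_1\dots y_n\,\exists\vec z\;\theta$. We show that it is true exactly when the following formula is satisfiable:
$$\bigwedge_k(\mathsf Nx_k\vee\mathsf N\neg x_k)\wedge\bigwedge_{a\in\mathcal A}\big(\mathsf V^0_{\{a\}}y_a\wedge\mathsf V^0_{\{a\}}\neg y_a\big)\wedge\neg\mathsf V^0_{\mathcal A}\theta .$$

$(\Rightarrow)$ Fix a winning value of $\vec x$. Let the actions be 0 and 1, both free. Let the outcomes be the assignments that extend this value and satisfy $\theta$. A pair $(\delta,\omega)$ is a play if $\omega(y_a)=\delta(a)$ for all $a$, and variables are evaluated by $\omega$. Then $\vec x$ is constant, each agent $a$ controls $y_a$, and each profile extends to a play satisfying $\theta$.

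$(\Leftarrow)$ In a game where the formula is true, $\vec x$ has the same value at all plays. For any desired value of $\vec y$, each agent $a$ has a free action that forces the desired value of $y_a$. The resulting free profile does not veto $\theta$. Hence, some play extending it satisfies $\theta$, and this play supplies the value of $\vec z$. ⊠

## 8 Conclusion

Attaching degrees to blame preserves the form of the axioms and the complexity class of validity, but it changes the length of proofs. For a fixed number $n\ge2$ of agents, the worst-case number of lines rises from $O(\ell)$ to $\Theta(\ell^{\lfloor n/2\rfloor+1})$, and no calculus of bounded width avoids this growth. Our results do not determine the optimal number of symbols in a proof. They also leave open how much can be saved in a richer language with variables for degrees.
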